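# A SHORT CONVERGENCE PROOF FOR ILL-CONDITIONED ROBUST LOW-RANK TENSOR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tensor of low Tucker rank can be recovered from corrupted measurements by running the scaled subgradient method on its factors. Tong, Ma and Chi showed that this method converges locally at a linear rate that does not depend on the conditioning of the tensor. We give a short, self-contained proof of their theorem with the same hypotheses, step sizes and constants. The proof reads the update as four least-squares problems, whose design maps are nearly isometric by a single perturbation estimate. It needs no optimal alignment of the factors, no Procrustes inequality, and no perturbation bounds for inverse Gram matrices.

***Index Terms***— Tucker decomposition, scaled subgradient method, sharpness, local linear convergence

## 1. INTRODUCTION

Multiway data are often observed only through linear measurements $y=\mathcal A(\mathcal X_\star)+s$, where $s$ is a sparse vector of outliers. When $\mathcal X_\star\in\mathbb R^{n_1\times n_2\times n_3}$ has small multilinear rank $\boldsymbol r=(r_1,r_2,r_3)$, one can estimate it by solving

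$$\min_{F=(U_1,U_2,U_3,\mathcal C)} f(\Phi(F)),\qquad \Phi(F):=(U_1,U_2,U_3)\cdot\mathcal C, \tag{1}$$

over $U_k\in\mathbb R^{n_k\times r_k}$ and $\mathcal C\in\mathbb R^{r_1\times r_2\times r_3}$. Here $f$ is a convex loss such as $\|\mathcal A(\cdot)-y\|_1$. Tong, Ma and Chi [1] introduced the scaled subgradient method (ScaledSM) for this problem. Their main theorem gives a local linear rate determined by $f$ alone. For its proof they refer to the dissertation [2].

### 1.1. Our contributions: a proof from one perturbation estimate

We prove [1, Theorem 1] in full, using only linear algebra and the definition of a subgradient. Three choices keep the argument short.

- **The four blocks are treated alike.** Each block of the update solves a least-squares problem. The preconditioners enter only through the normal equations, so their inverses never need to be estimated.
- **One explicit alignment suffices.** Projecting the true factors onto the current column spaces bounds the factor error by the tensor error.
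- **Optimality of an alignment is never used.** The descent estimate holds for every factorization near the truth. We therefore need neither the existence of a best one nor its stationarity conditions.

### 1.2. Related works

The error metric and the preconditioners come from [3], which also interprets the latter as inverse diagonal Hessian blocks. The matrix version of the theorem is in [4]. The analysis in [3] constructs optimal alignment matrices and proves a list of separate perturbation bounds for the factors, the core and the preconditioners. It also derives a global inequality $\operatorname{dist}\le(\sqrt2+1)^{3/2}\|\mathcal X-\mathcal X_\star\|$ from a Procrustes-type matrix bound, and the reciprocal of this constant appears in the step size of [1]. Lemmas 1 and 2 below replace this machinery.

We know of no proof of the tensor theorem other than [2], whose text we could not consult. Our comparison is therefore with the techniques of [3, 4], on which [1] builds, and we describe their appendices from memory.

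Several ingredients are borrowed. Testing a subgradient against low-rank directions follows [4]. The closing induction is the standard one for geometric step sizes [4–6]. Multilinear expansions and telescoping are used in [3], and the residual identity in (9) is familiar from subspace perturbation theory [7]. Davis and Jiang [8] analyze a subgradient step as a least-squares solution, and [9] adds damping. Those two methods precondition with the full Jacobian, so their theorems concern different iterations.

### 1.3. Paper organization and notation

Section 2 recalls the algorithm and puts it in least-squares form. Section 3 states and proves the theorem, and Section 4 concludes.

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\mathcal M_k$ for mode-$k$ matricization. The product $(A_1,A_2,A_3)\cdot\mathcal C$ means $\mathcal C\times_1A_1\times_2A_2\times_3A_3$. Recall that $\|\mathcal Z\times_kA\|\le\|A\|_{\rm op}\|\mathcal Z\|$. The entries of a quadruple are called its *blocks*, and block 4 is the core.

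## 2. FORMULATION AND ALGORITHM

Let $\mathcal X_\star\ne0$ have multilinear rank $\boldsymbol r$. Let $\Sigma_k$ be the diagonal matrix of nonzero singular values of $\mathcal M_k(\mathcal X_\star)$, and let $\sigma=\sigma_{\min}(\mathcal X_\star)$ be the smallest of these over all three modes. Write $\mathcal X_\star=\Phi(F_\star)$, where $F_\star=(U_{\star1},U_{\star2},U_{\star3},\mathcal C_\star)$ is in higher-order SVD form:

$$U_{\star k}^\top U_{\star k}=I,\qquad \mathcal M_k(\mathcal C_\star)\mathcal M_k(\mathcal C_\star)^\top=\Sigma_k^2 .$$

This normalization is part of the error metric that [1] adopts from [3].

### 2.1. The scaled subgradient method

Set $\breve U_1=(U_3\otimes U_2)\mathcal M_1(\mathcal C)^\top$, and define $\breve U_2,\breve U_3$ analogously, so that $\mathcal M_k(\Phi(F))=U_k\breve U_k^\top$. Put $S_k=U_k^\top U_k$. Given any $\mathcal G\in\partial f(\Phi(F))$, define the direction $D=(D_1,\dots,D_4)$ and the normalizer $N\ge0$ by

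$$\begin{aligned}
D_k&=\mathcal M_k(\mathcal G)\breve U_k(\breve U_k^\top\breve U_k)^{-1}\qquad(k\le3),\\
D_4&=(S_1^{-1}U_1^\top,\,S_2^{-1}U_2^\top,\,S_3^{-1}U_3^\top)\cdot\mathcal G,\\
N^2&=\sum_{k=1}^3\big\|\mathcal M_k(\mathcal G)\breve U_k(\breve U_k^\top\breve U_k)^{-1/2}\big\|^2
+\big\|(S_1^{-1/2}U_1^\top,S_2^{-1/2}U_2^\top,S_3^{-1/2}U_3^\top)\cdot\mathcal G\big\|^2 .
\end{aligned}\tag{2}$$

With $D$ and $N$ evaluated at $F_t$, ScaledSM takes the step

$$F_{t+1}=F_t-\eta_tD,\qquad \eta_t=\lambda q^t/N. \tag{3}$$

If $N=0$, then $D=0$ and we set $F_{t+1}=F_t$. Under the theorem's hypotheses, this happens only after exact recovery.

### 2.2. Least-squares form

Let $J_k=J_k(F)$ be the linear map that sends $H$ to the value of $\Phi$ at $F$ with block $k$ replaced by $H$. Every tensor $J_kH$ has multilinear rank at most $\boldsymbol r$.

For $k\le3$ we have $\mathcal M_k(J_kH)=H\breve U_k^\top$, while $J_4$ has matrix $U_3\otimes U_2\otimes U_1$. Thus the inverses in (2) exist exactly when all four $J_k$ are injective. In that case (2) is the usual formula for $D_k=\arg\min_H\|J_kH-\mathcal G\|$, and

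$$\langle J_kD_k,J_kH\rangle=\langle\mathcal G,J_kH\rangle\ \text{ for all }H,\qquad N^2=\sum_{k=1}^4\|J_kD_k\|^2. \tag{4}$$

The second identity holds because $A(A^\top A)^{-1/2}$ has orthonormal columns for every injective matrix $A$.

**Equivariance.** Consider the group of reparameterizations

$$TF=\big(U_1Q_1,\,U_2Q_2,\,U_3Q_3,\,(Q_1^{-1},Q_2^{-1},Q_3^{-1})\cdot\mathcal C\big),\qquad Q_k\in\mathrm{GL}(r_k).$$

Each $T$ acts on block $k$ by an invertible linear map $T_k$, and $\Phi\circ T=\Phi$. Hence $J_k(TF)T_k=J_k(F)$. Replacing $F$ by $TF$ therefore preserves $N$ and the injectivity of the $J_k$. It turns $D$ into $TD$, and so turns $F-\eta D$ into $T(F-\eta D)$, as observed in [1].

## 3. THEORETICAL GUARANTEES

### 3.1. Local linear convergence

The loss is subject to the two conditions of [1].

**Definition 1 (Restricted Lipschitz continuity).** We call $f$ rank-$\boldsymbol r$ restricted $L$-Lipschitz if $|f(\mathcal X+\mathcal Z)-f(\mathcal X)|\le L\|\mathcal Z\|$ for all $\mathcal X$ and all $\mathcal Z$ of multilinear rank at most $2\boldsymbol r$.

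**Definition 2 (Restricted sharpness).** For $\mu>0$, we call $f$ rank-$\boldsymbol r$ restricted $\mu$-sharp if $f(\mathcal X)-f(\mathcal X_\star)\ge\mu\|\mathcal X-\mathcal X_\star\|$ for all $\mathcal X$ of multilinear rank at most $\boldsymbol r$.

Put $\chi=L/\mu$. Applying both conditions to $f(0)-f(\mathcal X_\star)$ shows that $\chi\ge1$.

Give block $k\le3$ the norm $\|H\|_\star=\|H\Sigma_k\|$, and give the core the norm $\|H\|_\star=\|H\|$. For a quadruple, let $\|\cdot\|_\star^2$ be the sum of the four squared block norms. The error metric of [1, 3] is then

$$\operatorname{dist}(F,F_\star)=\inf_T\|TF-F_\star\|_\star . \tag{5}$$

**Theorem 1** ([1, Theorem 1])**.** *Let $f$ be convex and satisfy Definitions 1 and 2, and let $\operatorname{dist}(F_0,F_\star)\le10^{-3}\sigma/\chi$. Run (3) with*

$$\lambda=\frac{(\sqrt2-1)^{3/2}}2\,\frac{10^{-3}\sigma}{\chi^2},\qquad q=\Big(1-\frac{0.016}{\chi^2}\Big)^{1/2}.$$

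*Then the iterates are well defined, and for every $t\ge0$,*

$$\operatorname{dist}(F_t,F_\star)\le q^t\,10^{-3}\sigma/\chi,\qquad \|\Phi(F_t)-\mathcal X_\star\|\le3\operatorname{dist}(F_t,F_\star).$$

### 3.2. Geometry of the factorization

From now on, write $\Delta=F-F_\star$, $\mathcal X=\Phi(F)$, $\mathcal E=\mathcal X-\mathcal X_\star$ and $J_k^\star=J_k(F_\star)$. The normalization of $F_\star$ makes each $J_k^\star$ an isometry:

$$\langle J_k^\star H,J_k^\star H'\rangle=\langle H,H'\rangle_\star . \tag{6}$$

The first lemma shows that this nearly persists on the box

$$\mathcal B=\{F:\ \|\Delta_k\|_\star\le\varepsilon\sigma\ \text{ for }k=1,\dots,4\},\qquad \varepsilon=0.003/\chi .$$

**Lemma 1 (Near-isometry).** *Let $\delta=0.01/\chi$. For all $F\in\mathcal B$, $k\le4$ and $H$,*

$$\|(J_k-J_k^\star)H\|\le\delta\|H\|_\star,\qquad\text{and hence}\qquad 0.99\|H\|_\star\le\|J_kH\|\le1.01\|H\|_\star .$$

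*Proof.* In $J_kH$, write each block $i\ne k$ as its true value plus $\Delta_i$, and expand by multilinearity. The term with no $\Delta_i$ is $J_k^\star H$. Consider a term containing $j\ge1$ of the $\Delta_i$, and call these blocks and $H$ *active*.

To evaluate this term, start from the core if it is active, and from $\mathcal C_\star\times_kH$ otherwise. In both cases the starting tensor has norm equal to the $\star$-norm of the active block it uses. Each remaining mode product multiplies the norm by at most the spectral norm of its matrix. That is $1$ for a true factor, and at most $\|A\|_\star/\sigma$ for each of the $j$ remaining active blocks $A$.

The term thus has norm at most $\|H\|_\star\prod_i(\|\Delta_i\|_\star/\sigma)\le\varepsilon^j\|H\|_\star$, where the product runs over the $\Delta_i$ present. Summing the seven terms gives the factor $3\varepsilon+3\varepsilon^2+\varepsilon^3\le\delta$. ∎

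Next, let $F^{(k)}$ take its blocks $i<k$ from $F$ and its other blocks from $F_\star$, and put $\widetilde J_k=J_k(F^{(k)})$. Changing one block at a time gives the exact identity

$$\mathcal E=\sum_{k=1}^4\widetilde J_k\Delta_k . \tag{7}$$

If $F\in\mathcal B$, then each $F^{(k)}\in\mathcal B$, so Lemma 1 also applies to $\widetilde J_k$.

**Lemma 2 (Factor error and tensor error).** *For $F\in\mathcal B$,*

$$\operatorname{dist}(F,F_\star)\le2.1\|\mathcal E\|,\qquad \|\mathcal E\|\le2.1\|\Delta\|_\star . \tag{8}$$

*Proof.* The second bound follows from (7), Lemma 1 and $\sum_k\|\Delta_k\|_\star\le2\|\Delta\|_\star$.

For the first, let $P_k$ be the orthogonal projector onto the column space of $U_k$, and set $\widehat U_k=P_kU_{\star k}$. Since $(I-P_k)U_k=0$, we have $\widehat U_k-U_{\star k}=(I-P_k)\Delta_k$. Hence $(\widehat U_1,\widehat U_2,\widehat U_3,\mathcal C_\star)\in\mathcal B$.

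By Lemma 1, the map $\widehat J_4=\widehat U_3\otimes\widehat U_2\otimes\widehat U_1$ is injective, so each $\widehat U_k$ has full column rank. Thus $\widehat U_k=U_kQ_k$ with $Q_k$ invertible, and $F$ has a reparameterization $(\widehat U_1,\widehat U_2,\widehat U_3,\widehat{\mathcal C})$. Since $P_k\mathcal M_k(\mathcal X)=\mathcal M_k(\mathcal X)$, its blocks satisfy

$$\begin{aligned}
\|\widehat U_k-U_{\star k}\|_\star&=\|(I-P_k)\mathcal M_k(\mathcal X_\star)\|=\|(I-P_k)\mathcal M_k(\mathcal E)\|\le\|\mathcal E\|,\\
0.99\,\|\widehat{\mathcal C}-\mathcal C_\star\|&\le\|\widehat J_4(\widehat{\mathcal C}-\mathcal C_\star)\|=\|(P_1,P_2,P_3)\cdot\mathcal E\|\le\|\mathcal E\| .
\end{aligned}\tag{9}$$

The first line uses (6), and the second uses Lemma 1. The claim follows from $3+0.99^{-2}<2.1^2$. ∎

### 3.3. Proof of Theorem 1

A subgradient step on a convex function obeys $d_+^2\le d^2-2\eta g+\eta^2N^2$, where $d$ is the distance to a minimizer, $g$ is the optimality gap and $N$ is the subgradient norm. ScaledSM obeys the same inequality with slightly weaker constants.

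**Lemma 3 (One step).** *Let $f$ be as in Theorem 1, suppose that $d:=\operatorname{dist}(F,F_\star)<\varepsilon\sigma$, and put $g=f(\mathcal X)-f(\mathcal X_\star)$. Then (2) is well defined,*

$$\|\mathcal E\|\le2.1\,d,\qquad \mu d\le2.1\,g,\qquad N\le2L, \tag{10}$$

*and for every $\eta\ge0$,*

$$\operatorname{dist}^2(F-\eta D,F_\star)\le d^2-1.5\,\eta g+1.1\,\eta^2N^2 . \tag{11}$$

*Proof.* Fix $\rho\in(d,\varepsilon\sigma)$. All the assertions are invariant under reparameterization, so we may assume that $\|\Delta\|_\star\le\rho$. Then $F\in\mathcal B$, and the $J_k$ are injective by Lemma 1. Lemma 2 and sharpness give $\|\mathcal E\|\le2.1\rho$ and $\mu d\le2.1g$.

If $\mathcal Z$ has multilinear rank at most $2\boldsymbol r$, then

$$\langle\mathcal G,\mathcal Z\rangle\le f(\mathcal X+\mathcal Z)-f(\mathcal X)\le L\|\mathcal Z\| . \tag{12}$$

Taking $\mathcal Z=J_kD_k$ and using (4) gives $\|J_kD_k\|\le L$, so $N\le2L$. Lemma 1 then gives $\|D_k\|_\star\le2L$ and $\|D\|_\star^2\le N^2/0.99^2\le1.1N^2$.

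By (4) and (6), for each $k$,

$$\begin{aligned}
\langle\mathcal G,\widetilde J_k\Delta_k\rangle-\langle D_k,\Delta_k\rangle_\star
={}&\langle\mathcal G,(\widetilde J_k-J_k)\Delta_k\rangle\\
&+\langle J_kD_k,(J_k-J_k^\star)\Delta_k\rangle\\
&+\langle(J_k-J_k^\star)D_k,J_k^\star\Delta_k\rangle .
\end{aligned}$$

The tensor $(\widetilde J_k-J_k)\Delta_k$ is a difference of two tensors of multilinear rank at most $\boldsymbol r$, so (12) applies to the first term. Use Cauchy–Schwarz on the other two. By Lemma 1, the three terms are at most $2\delta L$, $\delta L$ and $2\delta L$ times $\|\Delta_k\|_\star$, respectively.

Sum over $k$, using (7), $\sum_k\|\Delta_k\|_\star\le2\rho$ and $10\delta L=0.1\mu$. Together with convexity, this gives

$$g\le\langle\mathcal G,\mathcal E\rangle\le\langle D,\Delta\rangle_\star+0.1\mu\rho .$$

Consequently,

$$\operatorname{dist}^2(F-\eta D,F_\star)\le\|\Delta-\eta D\|_\star^2\le\rho^2-2\eta(g-0.1\mu\rho)+1.1\eta^2N^2 .$$

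The two outer expressions do not depend on the chosen parameterization, so we may let $\rho\downarrow d$. Since $0.1\mu d\le0.21g$, we obtain (11). The same limit gives $\|\mathcal E\|\le2.1d$. ∎

*Proof of Theorem 1.* Put $R=q^t10^{-3}\sigma/\chi$ and $a=(\sqrt2-1)^{3/2}/2\in(0.13,0.14)$, so that $\lambda q^t=aR/\chi$. Assume inductively that $d=\operatorname{dist}(F_t,F_\star)\le R$, which holds at $t=0$.

Since $R<\varepsilon\sigma$, Lemma 3 applies. It shows that the step is well defined and that $\|\Phi(F_t)-\mathcal X_\star\|\le3d$. It remains to prove that $\operatorname{dist}(F_{t+1},F_\star)\le qR$.

If $N=0$, letting $\eta\to\infty$ in (11) forces $g\le0$. Then $d=0$ by (10), and $F_{t+1}=F_t$ satisfies the bound.

Otherwise, (10) gives $1.5\,g/N\ge d/(3\chi)$. Substituting $\eta=aR/(\chi N)$ in (11) and using $0\le d\le R$, we find

$$\operatorname{dist}^2(F_{t+1},F_\star)\le d\Big(d-\frac{aR}{3\chi^2}\Big)+\frac{1.1a^2R^2}{\chi^2}\le\Big(1-\frac{a/3-1.1a^2}{\chi^2}\Big)R^2 .$$

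Finally, $a/3-1.1a^2>0.13/3-1.1(0.14)^2>0.016$, so the right-hand side is at most $q^2R^2$. ∎

**Remark 1.** The same proof allows $10^{-3}$ to be replaced throughout Theorem 1 by any positive constant below $3\cdot10^{-3}$. It also covers the Polyak step $\eta=g/N^2$ used in the experiments of [1]. For that step, (10) and (11) give

$$\operatorname{dist}^2(F_{t+1},F_\star)\le d^2-0.4\,g^2/N^2\le(1-0.022/\chi^2)\,d^2 .$$

## 4. CONCLUSIONS

The local convergence of ScaledSM follows from one property of the Tucker map: near the truth, it is almost an isometry in each block separately, in the weighted norm that defines the error metric. This property makes factor error and tensor error comparable, and it preserves the classical subgradient inequality up to constants. No estimate involves the largest singular value of $\mathcal X_\star$, which explains why the rate is free of its condition number.

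## 5. REFERENCES

[1] T. Tong, C. Ma, and Y. Chi, "Accelerating ill-conditioned robust low-rank tensor regression," in *Proc. IEEE ICASSP*, 2022.

[2] T. Tong, "Scaled gradient methods for ill-conditioned low-rank matrix and tensor estimation," Ph.D. dissertation, Carnegie Mellon University, 2022.

[3] T. Tong, C. Ma, A. Prater-Bennette, E. Tripp, and Y. Chi, "Scaling and scalability: Provable nonconvex low-rank tensor estimation from incomplete measurements," *Journal of Machine Learning Research*, vol. 23, no. 163, pp. 1–77, 2022.

[4] T. Tong, C. Ma, and Y. Chi, "Low-rank matrix recovery with scaled subgradient methods: Fast and robust convergence without the condition number," *IEEE Transactions on Signal Processing*, vol. 69, pp. 2396–2409, 2021.

[5] J.-L. Goffin, "On convergence rates of subgradient optimization methods," *Mathematical Programming*, vol. 13, pp. 329–347, 1977.

[6] D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette, "Subgradient methods for sharp weakly convex functions," *Journal of Optimization Theory and Applications*, vol. 179, pp. 962–982, 2018.

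[7] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, pp. 99–111, 1972.

[8] D. Davis and T. Jiang, "A linearly convergent Gauss-Newton subgradient method for ill-conditioned problems," arXiv:2212.13278.

[9] M. Díaz, L. Jiang, and A. G. Labassi, "Preconditioned subgradient method for composite optimization: overparameterization and fast convergence," arXiv:2509.11486.
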